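\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{{\rm T}}
\newcommand{\HH}{{\rm H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\Hinf}{{{\cal H}_\infty}}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
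\allowdisplaybreaks

\title{Stable Model Reduction from Approximate Gramians:\\
A Product Error Bound and a Nearly Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large scale balanced truncation relies on low-rank approximations to the two
Gramians. Suppose that their errors in the spectral norm are at most
$\epsilon_1$ and $\epsilon_2$. The square-root method, like any method confined
to its four projected matrices, can then be wrong by
$2\sqrt{\max\{\epsilon_1,\epsilon_2\}}$ on a normalized system whose classical
error bound is negligible. We show that the same approximations can be used so
that the two errors multiply. Consider any stable continuous-time system, with a
known upper bound $a$ on the norm of its state matrix $A$ and a known lower bound
$\beta$ on the distance from $A$ to instability, and let $\kappa=a/\beta$. One
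product with $A$ or $A^{\T}$ per column of the low-rank factors, followed by a
small semidefinite program, yields a stable model with $\Hinf$-error
$O\big(\sqrt{\kappa\epsilon_1\epsilon_2}\,\log(2\kappa)\big)$. No singular value
gap and no smallness of $\epsilon_i$ are required. If this model has order $d$,
its balanced truncation to order at most $r$ is stable and meets the classical
bound up to $2(d-r)+1$ times that amount. When $A+A^{\T}\preceq-2\beta I$, a
block Krylov space of depth $q$ gives a model with error at most
$\sqrt{5\kappa\epsilon_1\epsilon_2/q}$. Among deterministic methods that use as
many matrix-vector products, and for $\kappa$ and $\kappa/q$ large, respectively,
the first model is worst-case optimal up to the logarithm and the second up to a
constant.

\bigskip\noindent
{\bf Keywords:} model reduction, balanced truncation, approximate Gramian,
stability, error bound, matrix-vector complexity

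\smallskip\noindent
{\bf Mathematics Subject Classification} 65F45, 93A15, 93B11, 93B40
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Consider the linear time-invariant system
\begin{subequations}\label{eq:sys}
\begin{align}
x'(t)&=Ax(t)+Bu(t),\\
y(t)&=C^{\T}x(t),
\end{align}
\end{subequations}
where $A\in\bbR^{n\times n}$ is stable, $B\in\bbR^{n\times m}$ and
$C\in\bbR^{n\times p}$. Balanced truncation replaces \eqref{eq:sys} by a small
stable system whose $\Hinf$-error is at most twice the sum of the discarded
Hankel singular values \cite{enns,glover}. This guarantee presupposes the exact
Gramians $P$ and $Q$. For large $n$ one has only low-rank approximations
\cite{liwhite,penzl} with
\begin{equation}\label{eq:eps}
\wtd P=\wtd S\wtd S^{\T},\quad \wtd Q=\wtd R\wtd R^{\T},\qquad
\|P-\wtd P\|\le\epsilon_1,\quad\|Q-\wtd Q\|\le\epsilon_2 ,
\end{equation}
and the usual practice is to run the square-root method with $\wtd S$ and
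$\wtd R$ in place of exact factors.

Several papers examine this practice. Gugercin, Sorensen and Antoulas
\cite{gsa} estimated the computed Hankel singular values for Smith-type
iterations. Zhang and Li \cite{zhangli} asked how independently prescribed errors
$\epsilon_1,\epsilon_2$ affect the reduced transfer function. Assuming
$\wtd P\preceq P$, $\wtd Q\preceq Q$, a gap at the truncation index, and
sufficiently small $\epsilon=\max\{\epsilon_1,\epsilon_2\}$, they bounded the
additional error by $O(\epsilon^{1/4})$ in the Hankel and ${\cal H}_2$-norms.
They also warned that the dominant parts of the two factors may be mismatched.
Reis \cite{reis} proved $\Hinf$-convergence for factors from the ADI iteration,
also under a gap assumption.

We ask how good a reduced model can be made from $\wtd S$ and $\wtd R$ when the
method is free to be chosen. The mismatch turns out to limit the square-root
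method to a worst-case accuracy no better than $\sqrt\epsilon$, and no repair
based on the same projected matrices can help (Theorem~\ref{thm:barrier}). The
factors themselves, however, support the accuracy
$\sqrt{\epsilon_1\epsilon_2}\le\epsilon$. In particular, an accurate
approximation to either Gramian compensates for a poor approximation to the other.

To be specific, let $\wtd S$ and $\wtd R$ have $k_1$ and $k_2$ columns, let
$a\ge\|A\|$, let $\beta>0$ be a lower bound on the distance from $A$ to
instability, and put $\kappa=a/\beta$. We construct three stable models, called
{\em surrogates}, whose orders are bounded independently of $n$.
\begin{enumerate}
\item For every stable $A$, from $A\wtd S$, $A^{\T}\wtd R$ and the bounds
$a,\beta,\epsilon_1$, we obtain a surrogate with error at most
$(\lceil\log_4\kappa\rceil+2)\sqrt{18\kappa\epsilon_1\epsilon_2}$
(Theorem~\ref{thm:main}). This is the main result.
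\item If $A+A^{\T}\preceq-2\beta I$, then $(q+1)(k_1+k_2+m)$ products with $A$
give a surrogate with error at most $\sqrt{5\kappa\epsilon_1\epsilon_2/q}$
(Theorem~\ref{thm:diss}).
\item For every stable $A$, a closed formula gives a surrogate of order
$k_1+k_2$ with error at most $\sqrt{\rho_1\rho_2}/\beta$, where $\rho_1,\rho_2$
bound the two Lyapunov residuals (Theorem~\ref{thm:res}).
\end{enumerate}
Exact balanced truncation of a surrogate then gives a stable model of the desired
order, together with an error bound (Corollary~\ref{cor:final}). Conversely,
every deterministic method that reaches $A$ through $N$ matrix-vector products
has worst-case error at least $c\sqrt{\kappa\epsilon_1\epsilon_2/N}$ when
$N\le c\kappa$, for an absolute constant $c>0$ (Theorem~\ref{thm:lower}). Thus
the powers of $\epsilon_1$, $\epsilon_2$ and $\kappa$ in the main result are the
right ones.

Products of a primal and a dual error have appeared before. They underlie adjoint
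error correction \cite{pierce} and the error bounds of Panzer, Wolf and Lohmann
\cite{panzer} for Krylov subspace methods. Padovan \cite[Theorem~1]{padovan}
proved a product bound for the change in the Hankel singular values when an exact
Gramian is projected onto a subspace. Projection onto
$\cR([\wtd S,\wtd R])$ is Penzl's dominant subspace method \cite{penzl}; see also
\cite{himpe}. We are not aware of an earlier product bound on the transfer
function under \eqref{eq:eps} alone, or of a corresponding lower bound.

Section~\ref{sec:review} collects what is needed about exact balanced truncation,
and Section~\ref{sec:approx} establishes the limit on the square-root method. The
surrogates are built and analyzed in Section~\ref{sec:quality}.
Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:concl} some
closing remarks. A feedback lemma and the estimates for an extremal example are
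placed in two appendices.

\bigskip\noindent
{\bf Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, $\iota=\sqrt{-1}$, and $e_j$ is a
coordinate vector. $X^{\T}$, $X^{\HH}$ and $\cR(X)$ are the transpose, conjugate
transpose and column space of $X$. Real subspaces are complexified when
necessary. The semidefinite order is written $\preceq$. A matrix is stable if its
eigenvalues have negative real parts, and a proper rational function is stable if
its poles do. For such a function,
$\|H\|_{\Hinf}=\sup_{\omega\in\bbR}\|H(\iota\omega)\|$. Systems are not assumed to
be minimal.

\section{Review of balanced truncation}\label{sec:review}
The transfer function of \eqref{eq:sys} is $H(s)=C^{\T}(sI-A)^{-1}B$, and the
Gramians $P,Q\succeq0$ solve
\[
AP+PA^{\T}+BB^{\T}=0,\qquad A^{\T}Q+QA+CC^{\T}=0 .
\]
We abbreviate $Z=sI-A$. For $s=\iota\omega$ these equations read
\begin{equation}\label{eq:Z}
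ZP+PZ^{\HH}=BB^{\T},\qquad Z^{\HH}Q+QZ=CC^{\T}.
\end{equation}
The Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the square roots of
the eigenvalues of $PQ$, continued by zeros. They are the singular values of the
Hankel operator, which is linear in $H$ and has norm at most $\|H\|_{\Hinf}$.
Hence, by Weyl's inequality, the Hankel singular values $\what\sigma_j$ of
another stable system $\what H$ satisfy
\begin{equation}\label{eq:weyl}
|\what\sigma_j-\sigma_j|\le\|H-\what H\|_{\Hinf}.
\end{equation}

For $r\ge0$, let $H_r$ be obtained from a minimal balanced realization of $H$ by
keeping the states with $\sigma_j>\sigma_{r+1}$. With this convention a multiple
singular value is never split. Since the classical bound counts each distinct
discarded value only once, it gives the following.

\begin{theorem}[\cite{enns,glover}; see {\cite[Chapter~7]{zdg}}]\label{thm:BT}
$H_r$ is stable, has order at most $r$, and
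$\|H-H_r\|_{\Hinf}\le2\sum_{j>r}\sigma_j$.
\end{theorem}

\section{Approximate balanced truncation}\label{sec:approx}
The square-root method takes the leading rank-$r$ part $U_1\Sigma_1V_1^{\T}$ of
the SVD of $\wtd S^{\T}\wtd R$, sets $X=\wtd SU_1\Sigma_1^{-1/2}$ and
$Y=\wtd RV_1\Sigma_1^{-1/2}$, and returns $(Y^{\T}AX,Y^{\T}B,X^{\T}C)$. Its
output is a function of the four matrices
\begin{equation}\label{eq:four}
\wtd R^{\T}\wtd S,\qquad\wtd R^{\T}A\wtd S,\qquad\wtd R^{\T}B,\qquad\wtd S^{\T}C .
\end{equation}
Our two lower bounds hold even for approximations from below, the setting of
\cite{zhangli}:
\begin{equation}\label{eq:below}
0\preceq P-\wtd P\preceq\epsilon_1I,\qquad0\preceq Q-\wtd Q\preceq\epsilon_2I .
\end{equation}

\begin{theorem}\label{thm:barrier}
Let $r\ge2$ and $\epsilon_1,\epsilon_2,\eta\in(0,1]$. For any rule that assigns a
transfer function $\what H$ to the matrices \eqref{eq:four}, there are a system
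with $A=-I$, $\|P\|=\|Q\|=1$ and $\sum_{j>r}\sigma_j\le2\eta$, and factors
satisfying \eqref{eq:below} and $\rank(\wtd R^{\T}\wtd S)=r$, such that
\[
\|H-\what H\|_{\Hinf}\ge2\sqrt{\max\{\epsilon_1,\epsilon_2\}}.
\]
\end{theorem}

\begin{proof}
Take $n=r+2$ and
\[
B_\pm=\sqrt2\,\diag(\pm1,\sqrt{\epsilon_1},\sqrt\eta\,I_r),\qquad
C_\pm=\sqrt2\,\diag(\sqrt{\epsilon_2},\pm1,\sqrt\eta\,I_r).
\]
For either sign, $P=\diag(1,\epsilon_1,\eta I_r)$ and
$Q=\diag(\epsilon_2,1,\eta I_r)$. Let
\[
\wtd S=[e_1,\sqrt\eta\,e_3,\ldots,\sqrt\eta\,e_n],\qquad
\wtd R=[e_2,\sqrt\eta\,e_3,\ldots,\sqrt\eta\,e_n].
\]
The stated conditions hold, and \eqref{eq:four} does not depend on the sign. But
$H_\pm(s)=\frac2{s+1}\diag(\pm\sqrt{\epsilon_2},\pm\sqrt{\epsilon_1},\eta I_r)$,
and these two functions are $4\sqrt{\max\{\epsilon_1,\epsilon_2\}}$ apart.
\end{proof}

A state that is easy to reach but hard to observe appears in $\wtd S$ and not in
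$\wtd R$, and \eqref{eq:four} then fails to determine its contribution. The
methods below retain such states.

\section{Quality of reduction through a surrogate}\label{sec:quality}
The following assumptions are in force throughout this section.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Setup.} $A$ is stable and
\[
\|A\|\le a,\qquad\sup_{\omega\in\bbR}\|(\iota\omega I-A)^{-1}\|\le\frac1\beta,
\qquad\kappa=\frac a\beta\ge1 .
\]
The factors $\wtd S\in\bbR^{n\times k_1}$ and $\wtd R\in\bbR^{n\times k_2}$ have
full column rank and satisfy \eqref{eq:eps} with $\epsilon_1,\epsilon_2>0$.
Condition \eqref{eq:below} is not assumed.}}

\medskip
Let $\Pi_S,\Pi_R$ be the orthogonal projectors onto $\cR(\wtd S),\cR(\wtd R)$,
and let $\Pi_S^\perp,\Pi_R^\perp$ be their complements. By \eqref{eq:eps},
\begin{equation}\label{eq:sub}
\|\Pi_S^\perp P\|\le\epsilon_1,\qquad\|\Pi_R^\perp Q\|\le\epsilon_2 .
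\end{equation}
Theorems~\ref{thm:main} and \ref{thm:diss} use only \eqref{eq:sub}. We start with
a primal and a dual estimate.

\begin{lemma}\label{lm:primal}
Let $X\succeq0$ satisfy $AX+XA^{\T}+BB^{\T}\preceq\rho I$, and let $2t>\rho\ge0$.
For $\re s\ge0$, the matrix $ZX+tI$ is nonsingular and
\[
\|(ZX+tI)^{-1}B\|\le(2t-\rho)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $(ZX+tI)+(ZX+tI)^{\HH}\succeq BB^{\T}+(2t-\rho)I\succ0$, which gives
nonsingularity. If $(ZX+tI)w=Bu$, the same inequality gives
\[
\|B^{\T}w\|^2+(2t-\rho)\|w\|^2\le2\re w^{\HH}Bu\le\|B^{\T}w\|^2+\|u\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:dual}
If $s=\iota\omega$ and $Zh\perp\cR(\wtd R)$, then
$\|C^{\T}h\|^2\le2\epsilon_2\|h\|\,\|Zh\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:Z}, $\|C^{\T}h\|^2=2\re h^{\HH}QZh=2\re h^{\HH}Q\Pi_R^\perp Zh$.
Now use \eqref{eq:sub}.
\end{proof}

\subsection{General stable systems}\label{ssec:general}
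Split $A=A_0+\Delta$, where
\[
A_0=A\Pi_S+\Pi_RA-\Pi_RA\Pi_S,\qquad\Delta=\Pi_R^\perp A\Pi_S^\perp .
\]
The products $A\wtd S$ and $A^{\T}\wtd R$ determine $A_0$, whereas $\Delta$
remains unknown. Let $\Pi$ be the orthogonal projector onto
\[
\cY=\cR\big([\wtd S,\wtd R,A\wtd S,A^{\T}\wtd R,B]\big).
\]
Then $A_0=\Pi A_0\Pi$, and $\Pi$ commutes with $\Pi_S$ and $\Pi_R$.

The idea is to split the state into pieces, each of which trades its size against
its distance from $\cR(\wtd S)$ at a different scale. The action of $\Delta$ on
each piece is replaced by a control. Put
\[
L=\lceil\log_4\kappa\rceil+2,\qquad t_j=4^{j-1}\beta\quad(1\le j\le L),
\]
so that $t_1=\beta$ and $t_L\ge4a$. Consider the auxiliary system
\begin{equation}\label{eq:aux}
x_j'=A_0x_j+f_j+g_j\quad(1\le j\le L),\qquad f_L=Bu-\sum_{j<L}f_j ,
\end{equation}
with states $x_j\in\cY$. Its controls are $f_1,\ldots,f_{L-1}\in\cY$ and
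$g_1,\ldots,g_L\in\cY\cap\cR(\wtd R)^\perp$. To piece $j$ we attach the cost
\begin{subequations}\label{eq:cost}
\begin{align}
\phi_j&=t_j\big(\|\Pi_S^\perp x_j\|^2+a^{-2}\|g_j\|^2\big)
 +\frac4{t_j}\big(\|f_j\|^2+\beta^2\|x_j\|^2\big)\quad(j<L),\\
\phi_L&=t_L\big(\|\Pi_S^\perp x_L\|^2+a^{-2}\|g_L\|^2\big).
\end{align}
\end{subequations}
Choose orthonormal bases of the two subspaces. Stack the coordinates of the $x_j$
into $\xi$, and those of $2t_j^{-1/2}f_j$ ($j<L$) and $t_j^{1/2}g_j/a$ ($j\le L$)
into $v$. Then \eqref{eq:aux} and \eqref{eq:cost} define matrices
$\bA,\bB_1,\bB_2,\bE,\what C$, none of which involves $\Delta$, through
\[
\xi'=\bA\xi+\bB_1u+\bB_2v,\qquad
\sum_j\phi_j=\|\bE\xi\|^2+\|v\|^2,\qquad
C^{\T}\sum_jx_j=\what C^{\T}\xi .
\]
The surrogate is computed in two steps.
\begin{enumerate}
\item With $\gamma^2=18L\epsilon_1$, find $Y\succ0$ such that
\begin{equation}\label{eq:LMI}
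\bA Y+Y\bA^{\T}+\bB_1\bB_1^{\T}-\gamma^2\bB_2\bB_2^{\T}
 +\gamma^{-2}Y\bE^{\T}\bE Y\prec0 .
\end{equation}
After taking a Schur complement, this is a linear matrix inequality in $Y$.
\item Set $\what A=\bA-\gamma^2\bB_2\bB_2^{\T}Y^{-1}$ and
$\what H(s)=\what C^{\T}(sI-\what A)^{-1}\bB_1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Inequality \eqref{eq:LMI} has a solution $Y\succ0$. For every such solution,
$\what A$ is stable, has order $d\le L(2k_1+2k_2+m)$, and
\begin{equation}\label{eq:main}
\|H-\what H\|_{\Hinf}\le L\sqrt{18\,\kappa\,\epsilon_1\epsilon_2}.
\end{equation}
\end{theorem}

\begin{proof}
We first use the true system to exhibit a stable solution of \eqref{eq:aux} with
small cost. We then show that every solution with small cost has an accurate
output.

{\em Step 1: a solution with small cost.}
For $1\le j<L$ let $W_j(s)=(ZP+\epsilon_1t_jI)^{-1}B$. By Lemma~\ref{lm:primal}
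with $X=P$ and $\rho=0$, these are stable proper rational functions with
\[
\|W_j\|_{\Hinf}\le(2\epsilon_1t_j)^{-1/2},\qquad ZPW_j=B-\epsilon_1t_jW_j .
\]
Define
\[
X_1=Z^{-1}B-PW_1,\qquad X_j=P(W_{j-1}-W_j)\quad(1<j<L),\qquad X_L=PW_{L-1},
\]
and put $F_j=ZX_j$ and $G_j=\Delta X_j$. Then
\begin{equation}\label{eq:feas}
sX_j=A_0X_j+F_j+G_j,\qquad\sum_jF_j=B,\qquad\Pi_RG_j=0 .
\end{equation}
Moreover $F_1=\epsilon_1t_1W_1$, and
$F_j=\epsilon_1(t_jW_j-t_{j-1}W_{j-1})$ for $1<j<L$. So all of $X_j,F_j,G_j$ are
stable and proper. Because $t_{j-1}=t_j/4$, on the imaginary axis
\begin{alignat}{2}
\beta\|X_j\|&\le\|F_j\|\le\frac32\sqrt{\frac{\epsilon_1t_j}2}
 &\qquad&(j<L),\label{eq:b1}\\
a^{-1}\|G_j\|&\le\|\Pi_S^\perp X_j\|\le3\sqrt{\frac{\epsilon_1}{2t_j}}
 &&(j\le L).\label{eq:b2}
\end{alignat}
For $j>1$, the last inequality follows from $\|\Pi_S^\perp P\|\le\epsilon_1$. For
$j=1$, it follows from
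$\|X_1\|\le\|F_1\|/\beta\le\sqrt{\epsilon_1/(2t_1)}$, since $t_1=\beta$.

Multiplication by $\Pi$ preserves \eqref{eq:feas} and increases none of the norms
in \eqref{eq:cost}. Hence $x_j=\Pi X_ju$, $f_j=\Pi F_ju$, $g_j=\Pi G_ju$ solve
\eqref{eq:aux} in the frequency domain. By \eqref{eq:b1} and \eqref{eq:b2}, each
weighted square in \eqref{eq:cost} is at most $\frac92\epsilon_1\|u\|^2$. There
are $4L-2$ of them, so at every frequency
\[
\sum_j\phi_j\le(18L-9)\epsilon_1\|u\|^2,\qquad\text{where }
(18L-9)\epsilon_1<\gamma^2 .
\]

{\em Step 2: feedback.}
We check that $(\bA,\bB_2)$ is stabilizable. Let $(y_1,\ldots,y_L)\in\cY^L$ be a
left eigenvector of $\bA$, with eigenvalue $\lambda$, that annihilates all
controls. The controls $f_j$ force $y_1=\cdots=y_L$, and the controls $g_j$ force
$y_L\in\cR(\wtd R)$. Thus $y_L^{\HH}A=y_L^{\HH}A_0=\lambda y_L^{\HH}$ with
$y_L\ne0$, and so $\re\lambda<0$.

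By Step~1 and Lemma~\ref{lm:feedback}(a), inequality \eqref{eq:LMI} has a
solution $Y\succ0$. By Lemma~\ref{lm:feedback}(b), for any such solution the
feedback $v=-\gamma^2\bB_2^{\T}Y^{-1}\xi$ makes $\what A$ stable. Furthermore, the
closed-loop response $(x_j,f_j,g_j)$ at $s=\iota\omega$ to a unit vector
$u\in\bbC^m$ satisfies
\begin{equation}\label{eq:closed}
\sum_j\phi_j\le\gamma^2 .
\end{equation}

{\em Step 3: the output error.}
For this response put $h_j=Z^{-1}f_j-x_j$. Since $\sum_jf_j=Bu$,
\[
\big(H(\iota\omega)-\what H(\iota\omega)\big)u=\sum_jC^{\T}h_j .
\]
By \eqref{eq:aux}, $Zh_j=\Delta x_j-g_j$, which is orthogonal to $\cR(\wtd R)$.
Also
\[
\|Zh_j\|\le a\big(\|\Pi_S^\perp x_j\|+a^{-1}\|g_j\|\big),\qquad
\|h_j\|\le\beta^{-1}\big(\|f_j\|+\beta\|x_j\|\big).
\]
For $j<L$, Lemma~\ref{lm:dual} and the arithmetic-geometric mean inequality give
\[
\|C^{\T}h_j\|^2\le\kappa\epsilon_2\left[
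 \frac{t_j}2\big(\|\Pi_S^\perp x_j\|+a^{-1}\|g_j\|\big)^2
 +\frac2{t_j}\big(\|f_j\|+\beta\|x_j\|\big)^2\right]\le\kappa\epsilon_2\phi_j .
\]
For $j=L$ we use $\|h_L\|\le\|Zh_L\|/\beta$ and $t_L\ge4a$ instead:
\[
\|C^{\T}h_L\|^2\le\frac{2\epsilon_2}\beta\|Zh_L\|^2
 \le\frac{4a^2\epsilon_2}{\beta t_L}\,\phi_L\le\kappa\epsilon_2\phi_L .
\]
By \eqref{eq:closed} and the Cauchy--Schwarz inequality,
$\sum_j\|C^{\T}h_j\|\le\gamma\sqrt{L\kappa\epsilon_2}$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}
The splitting in Step~1 is modelled on the $J$-method of real interpolation
\cite{bergh}. Two features of it matter here. The pieces are analytic in $s$, and
the conditions imposed on them are convex and can be stated without knowing
$\Delta$. Together they turn the existence of a good splitting into a feedback
problem that can be solved from the data.
\end{remark}

\subsection{Dissipative systems}\label{ssec:diss}
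For dissipative $A$ we can dispense with both the logarithm and the matrix
inequality, and we can quantify the benefit of further products with $A$. Fix
$q\ge1$ and let
\[
\cK_0=\cR([\wtd S,\wtd R,B]),\qquad\cK_j=\cK_{j-1}+A\cK_{j-1}\quad(1\le j\le q).
\]
Let $U=[U_0,\ldots,U_q]$ have orthonormal columns with
$\cR([U_0,\ldots,U_j])=\cK_j$; empty blocks are allowed. With the conforming
block diagonal matrix
\[
D=\diag\Big(0,\ \frac{2a}qI,\ \frac{2a}{q-1}I,\ \ldots,\ \frac{2a}1I\Big),
\]
define
\begin{equation}\label{eq:dissmodel}
\what A=U^{\T}AU-D,\qquad\what H(s)=C^{\T}U(sI-\what A)^{-1}U^{\T}B .
\end{equation}
The order $d$, and the number of products with $A$, are at most
$(q+1)(k_1+k_2+m)$. The matrix $D$ acts like an absorbing layer in a wave
computation. A related absorbing termination of the symmetric block Lanczos
recursion is studied by Druskin and Zimmerling \cite{druskin}.

\begin{theorem}\label{thm:diss}
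If $A+A^{\T}\preceq-2\beta I$, then $\what A$ in \eqref{eq:dissmodel} is stable and
\[
\|H-\what H\|_{\Hinf}\le\sqrt{\frac{5\,\kappa\,\epsilon_1\epsilon_2}q}.
\]
\end{theorem}

\begin{proof}
Stability follows from $\what A+\what A^{\T}\preceq-2\beta I$. By scaling $B$ and
$C$ we may assume $\epsilon_1=\epsilon_2=1$. Fix $s=\iota\omega$ and a unit vector
$u$, and put
\[
x=Z^{-1}Bu,\qquad\what x=U(sI-\what A)^{-1}U^{\T}Bu,\qquad
h=x-\what x,\qquad z=Zh=Bu-Z\what x .
\]

We first show that $\what x^{\HH}z$ is real and
\begin{equation}\label{eq:hardy}
\|z\|^2\le\frac{5a}q\,\what x^{\HH}z .
\end{equation}
Write $\what x=\sum_{j=0}^qx_j$ with $x_j\in\cR(U_j)$. For $1\le j\le q$ let
$n_j=q+1-j$ and $\theta_j=\|x_j\|/n_j$. Since $U^{\T}z=DU^{\T}\what x$, the vector
$z$ is orthogonal to $\cK_0$, and its component in $\cR(U_j)$ is $2ax_j/n_j$. Its
component orthogonal to $\cK_q$ equals that of $Ax_q$. Therefore
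\begin{equation}\label{eq:theta}
\|z\|^2\le5a^2\sum_{j=1}^q\theta_j^2,\qquad
\what x^{\HH}z=2a\sum_{j=1}^qn_j\theta_j^2 .
\end{equation}
For $1\le j<q$, test $z=Bu-Z\what x$ with $v=\sum_{i>j}x_i$. Using
$v^{\HH}B=0$, $\re v^{\HH}Zv\ge0$ and $Ax_i\in\cK_{i+1}$ for $i\le j$, we get
\[
2a\sum_{i>j}n_i\theta_i^2=\re v^{\HH}z\le\re x_{j+1}^{\HH}Ax_j
 \le a\,n_jn_{j+1}\theta_j\theta_{j+1}.
\]
Divide by $2an_jn_{j+1}$ and sum over $j$. As
$\sum_{j=1}^{i-1}1/(n_jn_{j+1})=1/n_i-1/q$, the result is
\[
\sum_i\theta_i^2-\frac1q\sum_in_i\theta_i^2\le\frac12\sum_i\theta_i^2 .
\]
Together with \eqref{eq:theta}, this proves \eqref{eq:hardy}.

Next we combine an energy estimate for $x-\what x$ with one for $x+\what x$, as in
the direct proof of the balanced truncation bound in \cite{sandberg}. Let
$\tau>0$. By \eqref{eq:Z} and $Z+Z^{\HH}\succeq2\beta I$,
\begin{equation}\label{eq:en1}
\|C^{\T}h\|^2+2\tau\beta\|h\|^2\le2\re h^{\HH}Qz+2\tau\re(x-\what x)^{\HH}z .
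\end{equation}
The vector $w=\tau(P+\tau I)^{-1}(x+\what x)$ satisfies
$Z(P+\tau I)w=\tau(2Bu-z)$, and so
\[
\|B^{\T}w\|^2+2\tau\beta\|w\|^2\le4\tau\re w^{\HH}Bu-2\tau\re w^{\HH}z .
\]
Here $4\tau\re w^{\HH}Bu\le\|B^{\T}w\|^2+4\tau^2$ and
$\tau w=\tau(x+\what x)-Pw$. Thus
\begin{equation}\label{eq:en2}
2\tau\beta\|w\|^2\le4\tau^2+2\re w^{\HH}Pz-2\tau\re(x+\what x)^{\HH}z .
\end{equation}
Because $z\perp\cK_0$, \eqref{eq:sub} gives $\|Pz\|\le\|z\|$ and
$\|Qz\|\le\|z\|$. Add \eqref{eq:en1} and \eqref{eq:en2}, complete the squares in
$h$ and $w$, and use \eqref{eq:hardy}:
\[
\|C^{\T}h\|^2\le4\tau^2-4\tau\,\what x^{\HH}z+\frac{\|z\|^2}{\tau\beta}
 \le4\tau^2-\Big(4\tau-\frac{5\kappa}{q\tau}\Big)\what x^{\HH}z .
\]
The choice $4\tau^2=5\kappa/q$ finishes the proof.
\end{proof}

\subsection{A bound in terms of residuals}\label{ssec:res}
We return to general stable $A$. Lyapunov solvers usually report residuals, so
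let $\rho_1,\rho_2>0$ satisfy
\begin{equation}\label{eq:rho}
A\wtd P+\wtd PA^{\T}+BB^{\T}\preceq\rho_1I,\qquad
A^{\T}\wtd Q+\wtd QA+CC^{\T}\preceq\rho_2I .
\end{equation}
The two residuals have ranks at most $2k_1+m$ and $2k_2+p$, so such numbers are
inexpensive to compute. Take thin spectral decompositions
$\wtd P=U\Lambda_1U^{\T}$ and $\wtd Q=V\Lambda_2V^{\T}$ with $\Lambda_i\succ0$,
and set
\[
A_1=U^{\T}AU-\rho_1\Lambda_1^{-1},\qquad A_2=V^{\T}AV-\rho_2\Lambda_2^{-1},
\]
\begin{equation}\label{eq:resmodel}
\what A=\begin{bmatrix}A_1&0\\V^{\T}(AU-UA_1)&A_2\end{bmatrix},\quad
\what B=\begin{bmatrix}U^{\T}B\\V^{\T}(I-UU^{\T})B\end{bmatrix},\quad
\what C=\begin{bmatrix}U^{\T}C\\V^{\T}C\end{bmatrix}.
\end{equation}
This construction does not use $a$, $\beta$ or $\epsilon_i$.

\begin{theorem}\label{thm:res}
Under \eqref{eq:rho}, the model \eqref{eq:resmodel} is stable, has order
$d=k_1+k_2$, and its transfer function $\what H$ satisfies
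\[
\|H(s)-\what H(s)\|\le\sqrt{\rho_1\rho_2}\,\|(sI-A)^{-1}\|\quad(\re s\ge0).
\]
In particular, $\|H-\what H\|_{\Hinf}\le\sqrt{\rho_1\rho_2}/\beta$.
\end{theorem}

\begin{proof}
Compressing \eqref{eq:rho} gives
$A_1\Lambda_1+\Lambda_1A_1^{\T}\preceq-\rho_1I$ and
$A_2^{\T}\Lambda_2+\Lambda_2A_2\preceq-\rho_2I$. Hence $\what A$ is stable.

Let $W=(Z\wtd P+\rho_1I)^{-1}B$ and $X=\wtd PW$. Multiplying $ZX+\rho_1W=B$ by
$U^{\T}$ shows that $X=U(sI-A_1)^{-1}U^{\T}B$. Lemma~\ref{lm:primal} with
$t=\rho=\rho_1$ gives $\|B-ZX\|=\rho_1\|W\|\le\sqrt{\rho_1}$. The same argument
for $(A^{\T},C,\wtd Q)$ shows that $Y=C^{\T}V(sI-A_2)^{-1}V^{\T}$ satisfies
$\|C^{\T}-YZ\|\le\sqrt{\rho_2}$. Since
\[
B-ZX=(I-UU^{\T})B+(AU-UA_1)(sI-A_1)^{-1}U^{\T}B,
\]
the matrices \eqref{eq:resmodel} realize the adjoint-corrected output
$\what H=C^{\T}X+Y(B-ZX)$; compare \cite{pierce}. Therefore
$H-\what H=(C^{\T}-YZ)Z^{-1}(B-ZX)$, and the bound follows.
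\end{proof}

\begin{remark}
Under \eqref{eq:eps} one may take $\rho_i=2a\epsilon_i$, which gives the bound
$2\kappa\sqrt{\epsilon_1\epsilon_2}$. The product form is thus available in closed
form. The purpose of the several scales in Theorem~\ref{thm:main} is to reach the
optimal power of $\kappa$.
\end{remark}

\subsection{Transfer function of the final reduced model}\label{ssec:final}
A surrogate of order $d$ can be balanced by dense methods, with no further access
to $A$.

\begin{corollary}\label{cor:final}
Let $\what H$ be the surrogate of Theorem~\ref{thm:main}, \ref{thm:diss} or
\ref{thm:res}, under the hypotheses of that theorem. Let $d$ be its order,
$\what\sigma_j$ its Hankel singular values, and $\delta$ the stated bound on
$\|H-\what H\|_{\Hinf}$. Then $|\what\sigma_j-\sigma_j|\le\delta$ for all $j$. For
every $0\le r\le d$, the balanced truncation $\what H_r$ is stable, has order at
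most $r$, and
\begin{equation}\label{eq:final}
\|H-\what H_r\|_{\Hinf}\le2\sum_{j=r+1}^d\what\sigma_j+\delta
 \le2\sum_{j>r}\sigma_j+\big(2(d-r)+1\big)\delta .
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:BT} to $\what H$, and use the triangle inequality and
\eqref{eq:weyl}.
\end{proof}

\begin{remark}\label{rk:best}
The factor $2(d-r)+1$ is not caused by a lack of information about $A$. Let $G$
be a stable model of order at most $r$ whose $\Hinf$-distance to $\what H$ is
within $\delta$ of the infimum over all such models. Comparing $G$ with $H_r$
gives
\[
\|H-G\|_{\Hinf}\le\|H-H_r\|_{\Hinf}+3\delta\le2\sum_{j>r}\sigma_j+3\delta .
\]
Finding $G$ involves only the surrogate, but it is a nonconvex problem.
\end{remark}

\section{A lower bound for matrix-vector methods}\label{sec:lower}
By an {\em $N$-product method} we mean a deterministic procedure that receives
$B,C,\wtd S,\wtd R$ and the numbers $a,\beta,\epsilon_1,\epsilon_2$, requests at
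most $N$ products $Av$ or $A^{\T}v$ with adaptively chosen $v\in\bbR^n$, and
returns a transfer function $\what H$. Neither its other computations nor the
order of $\what H$ are restricted.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$1\le N\le c\kappa$ and $\epsilon_1,\epsilon_2>0$. For every $N$-product method
there are a system with $n=5N+2$, $m=p=4$ and
\[
\|A\|\le a,\qquad A+A^{\T}\preceq-2\beta I,\qquad a/\beta=\kappa,
\]
and factors with $k_1=k_2=2$ satisfying \eqref{eq:below}, for which
\[
\|H-\what H\|_{\Hinf}\ge c\,\sqrt{\frac{\kappa\,\epsilon_1\epsilon_2}N}.
\]
\end{theorem}

\begin{proof}
Take $a=3$, $\beta=3/\kappa$ and $\ell=2N$. For small $c$, the number
$\eta=\sqrt{\beta\ell}=\sqrt{6N/\kappa}$ is small enough for
Lemma~\ref{lm:chain}. Convert the two complex systems of that lemma into real
ones by identifying $\bbC$ with $\bbR^2$. This preserves products, adjoints,
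spectral norms and the semidefinite order. The resulting matrices $A_\pm$ are
block tridiagonal, with $2\times2$ blocks indexed by $0,\ldots,\ell$, and they
differ only in the last diagonal block. The input and output matrices are
supported on blocks $0$ and $1$, and the factors on block $0$.

Multiply the input matrix and its factor by $\sqrt{\epsilon_1/(c_2\eta)}$, and the
output matrix and its factor by $\sqrt{\epsilon_2/(c_2\eta)}$. Then
\eqref{eq:below} holds for both signs, and
\begin{equation}\label{eq:apart}
\|H_+(0)-H_-(0)\|\ge\frac{\sqrt{\epsilon_1\epsilon_2}}{c_2\eta}.
\end{equation}

We hide the sign with a resisting oracle, following \cite{nemirovsky}. For
$U=[U_0,\ldots,U_\ell]$ with orthonormal columns and $U_j\in\bbR^{n\times2}$, let
\[
A=UA_\pm U^{\T}-(I-UU^{\T}),
\]
and multiply the input matrix, the output matrix and the factors by $U$ from the
left. The transfer functions are unchanged, and all the required inequalities
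hold. The initial data depend only on $U_0$ and $U_1$, which we fix.

When the $i$th query vector $v_i$ arrives, $U_0,\ldots,U_i$ have been fixed.
Choose $U_{i+1}$ orthogonal to these blocks and to $v_1,\ldots,v_i$. After the
last query, choose the remaining blocks orthogonal to all earlier blocks and all
queries. There is room for this because $n=2(\ell+1)+N$. Now $U^{\T}v_i$ is
supported on blocks $0,\ldots,i$, and $i\le N<\ell$. So $Av_i$ and $A^{\T}v_i$ are
determined by $v_i$ and $U_0,\ldots,U_{i+1}$, and they do not depend on the sign.

The method therefore returns the same $\what H$ for both signs. For one of them,
its error is at least half the right-hand side of \eqref{eq:apart}.
\end{proof}

On these systems, Theorem~\ref{thm:main} uses four products, and
Theorem~\ref{thm:diss} uses at most $8(q+1)$. Hence, for large $\kappa$, the first
bound is worst-case optimal up to a constant multiple of $L$. For large
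$\kappa/q$, the second is worst-case optimal up to an absolute constant.

\section{Concluding Remarks}\label{sec:concl}
For a stable system, two approximate Gramians and one matrix-vector product per
column of their factors determine the transfer function to within
$O\big(\sqrt{\kappa\epsilon_1\epsilon_2}\log(2\kappa)\big)$. A stable model of that
accuracy can be computed by convex optimization. The errors of order
$\sqrt\epsilon$ in Theorem~\ref{thm:barrier} are therefore due to the information
that the square-root method discards.

Some questions remain open. We do not know whether the logarithm in
\eqref{eq:main} is necessary, or whether the bound of Remark~\ref{rk:best} can be
attained efficiently. The lower bound does not cover randomized methods or
methods that solve shifted linear systems. All results assume exact arithmetic,
and we have not studied the numerical behavior of \eqref{eq:LMI}.

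\bigskip\noindent{\Large\bf Appendix}
\appendix

\section{A lemma on state feedback}\label{app:feedback}
The next lemma is a form of the full-information theorem of $\Hinf$ control
\cite{dgkf}. We derive it from the strict bounded real lemma, applied to the
transposed system (see, e.g., \cite{gahinet}). That result says that ${\cal A}$ is
stable and $\|{\cal C}(sI-{\cal A})^{-1}{\cal B}+{\cal D}\|_{\Hinf}<\gamma$ if and
only if some ${\cal P}\succ0$ satisfies
\begin{equation}\label{eq:BRL}
2({\cal A}^{\T}h+{\cal C}^{\T}w)^{\T}{\cal P}h
 +\|{\cal B}^{\T}h+{\cal D}^{\T}w\|^2-\gamma^2\|w\|^2<0
 \quad\text{for all real }(h,w)\ne0 .
\end{equation}

\begin{lemma}\label{lm:feedback}
Consider $\xi'=\bA\xi+\bB_1u+\bB_2v$ with output $(\bE\xi,v)$, and let $\gamma>0$.
\begin{enumerate}
\item[{\rm(a)}] Suppose that $(\bA,\bB_2)$ is stabilizable and that stable proper
real rational functions $\bX,\bV$ satisfy
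\[
(sI-\bA)\bX=\bB_1+\bB_2\bV,\qquad
\left\|\begin{bmatrix}\bE\bX\\\bV\end{bmatrix}\right\|_{\Hinf}<\gamma .
\]
Then \eqref{eq:LMI} has a solution $Y\succ0$.
\item[{\rm(b)}] If $Y\succ0$ solves \eqref{eq:LMI}, then the feedback $v=K\xi$
with $K=-\gamma^2\bB_2^{\T}Y^{-1}$ gives a stable system of $\Hinf$-norm less than
$\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item (a), choose $K_0$ with $\bA+\bB_2K_0$ stable. Apply the control
$v=K_0\xi+(\bV-K_0\bX)u$, using a stable realization of $\bV-K_0\bX$. The closed
loop has a block triangular stable state matrix, and in it $\xi=\bX u$ and
$v=\bV u$. So \eqref{eq:BRL} holds for some ${\cal P}\succ0$. Let $Y$ be the
diagonal block of ${\cal P}$ that corresponds to $\xi$. For $y\ne0$ take $h=(y,0)$
and $w=(w_1,-\bB_2^{\T}y)$. All terms that come from $v$ cancel, leaving
\[
{\cal A}^{\T}h+{\cal C}^{\T}w=(\bA^{\T}y+\bE^{\T}w_1,\,0),\qquad
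{\cal B}^{\T}h+{\cal D}^{\T}w=\bB_1^{\T}y .
\]
With $w_1=\gamma^{-2}\bE Yy$, inequality \eqref{eq:BRL} becomes \eqref{eq:LMI}
tested with $y$.

For item (b), the left-hand side of \eqref{eq:LMI} equals
\[
(\bA+\bB_2K)Y+Y(\bA+\bB_2K)^{\T}+\bB_1\bB_1^{\T}
 +\gamma^{-2}Y(\bE^{\T}\bE+K^{\T}K)Y .
\]
Maximizing over $w$ shows that its negativity is \eqref{eq:BRL} for the closed
loop, with ${\cal P}=Y$ and ${\cal D}=0$.
\end{proof}

\section{Two systems with nearly the same Gramians}\label{app:chain}
The systems in this appendix are complex, so their Gramians are defined with
conjugate transposes. Each consists of one lightly damped state attached to a
chain, and the two differ only at the far end of the chain.

Let $\ell\ge2$ be even, $\beta>0$ and $\eta=\sqrt{\beta\ell}$. Define
$M_\pm\in\bbC^{\ell\times\ell}$ by
\[
(M_\pm y)_j=y_{j+1}-y_{j-1}\quad(1\le j\le\ell),\qquad
y_0:=-y_1,\quad y_{\ell+1}:=\mp\iota\,y_\ell .
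\]
Then $\|M_\pm\|\le2$ and $M_\pm+M_\pm^{\HH}=2e_1e_1^{\HH}$. On
$\bbC\oplus\bbC^\ell$, with coordinate vectors $e_0,\ldots,e_\ell$, let
\[
A_\pm=-\beta I+\begin{bmatrix}0&\sqrt\beta\,e_1^{\HH}\\
 -\sqrt\beta\,e_1&-M_\pm\end{bmatrix},\qquad
B=C=\big[\sqrt{3\beta}\,e_0,\ \sqrt\eta\,e_1\big].
\]

\begin{lemma}\label{lm:chain}
There are absolute constants $\eta_0,c_1,c_2>0$ with $c_1\eta_0<1$ such that the
following hold whenever $\eta\le\eta_0$:
\begin{enumerate}
\item[{\rm(a)}] $\|A_\pm\|\le3$ and $A_\pm+A_\pm^{\HH}\preceq-2\beta I$;
\item[{\rm(b)}] $\|H_+(0)-H_-(0)\|\ge1$;
\item[{\rm(c)}] with $\wtd S=\wtd R=\sqrt{1-c_1\eta}\;e_0$,
\[
0\preceq P_\pm-\wtd S\wtd S^{\HH}\preceq c_2\eta I,\qquad
0\preceq Q_\pm-\wtd R\wtd R^{\HH}\preceq c_2\eta I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) is immediate for small $\eta_0$. We drop the subscript $\pm$ where
possible. All constants in $O(\cdot)$ are absolute.

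In the equation $My=e_k$, the even-indexed and the odd-indexed entries of
$(y_0,\ldots,y_{\ell+1})$ each form a constant sequence, apart from the single
jump $y_{k+1}-y_{k-1}=1$. The two boundary conditions then give
$y_1=(1\mp\iota)/2$ for odd $k$ and $y_1=-(1\pm\iota)/2$ for even $k$. In both
cases all entries of $y$ have modulus $1/\sqrt2$. Thus $M$ is nonsingular, every
entry of $M^{-1}$ has modulus $1/\sqrt2$, and
\[
\alpha:=e_1^{\HH}M^{-1}e_1=(1\mp\iota)/2 .
\]
If $|\nu|\le3\beta$, then $\|\nu M^{-1}\|\le3\eta^2$, and
\[
(\nu I+M)^{-1}-M^{-1}=-\nu M^{-1}(I+\nu M^{-1})^{-1}M^{-1}.
\]
The rows and columns of $M^{-1}$ have norm $\sqrt{\ell/2}$, so each entry on the
right is $O(\eta^2)$. Consequently
\begin{equation}\label{eq:psi}
\psi(\nu):=e_1^{\HH}(\nu I+M)^{-1}e_1=\alpha+O(\eta^2),\qquad
\tr(\nu I+M)^{-1}=O(\ell).
\end{equation}

For item (b), a Schur complement shows that the $(1,1)$ entry of $H_\pm(0)$ is
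\[
\frac3{1+\psi(\beta)}=\frac35(3\pm\iota)+O(\eta^2).
\]
The two values differ in modulus of difference by $6/5+O(\eta^2)$.

For item (c), let $J=\diag((-1)^j)$. Then $A_\pm^{\HH}=JA_\mp J$ and
$CC^{\HH}=JBB^{\HH}J$, so $Q_\pm=JP_\mp J$. It therefore suffices to prove
\begin{equation}\label{eq:two}
\|P-e_0e_0^{\HH}\|=O(\eta)\qquad\text{and}\qquad
e_0e_0^{\HH}\preceq(1+O(\eta))P .
\end{equation}

The vector $v=(1,-\sqrt\beta\,M^{-1}e_1)$ satisfies $\|v-e_0\|\le\eta$ and
$Av=-\beta v-\beta\alpha e_0$. Since $\alpha+\bar\alpha=1$,
\[
Avv^{\HH}+vv^{\HH}A^{\HH}+BB^{\HH}=\eta\,e_1e_1^{\HH}+O(\beta\eta).
\]
This residual lies between $\pm O(\eta)$ times
$-(A+A^{\HH})=2\beta I+2e_1e_1^{\HH}$. The solution of a stable Lyapunov equation
is monotone in its constant term, so $\|P-vv^{\HH}\|=O(\eta)$. This proves the
first relation in \eqref{eq:two}.

For the second relation we construct an input $u=(u_1,u_2)$ on $(-\infty,0]$, with
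$\|u\|_{L_2}^2\le1+O(\eta)$, that steers the state from rest to $e_0$. This is
enough, because the Cauchy--Schwarz inequality then gives
$e_0e_0^{\HH}\preceq\|u\|_{L_2}^2P$. Writing the state as $(\xi,x)$, the equations
are
\[
\xi'=-\beta\xi+\sqrt\beta\,x_1+\sqrt{3\beta}\,u_1,\qquad
x'=-(\beta I+M)x+e_1\big(\sqrt\eta\,u_2-\sqrt\beta\,\xi\big).
\]
Put $\lambda=\beta(1+\bar\alpha)$, $\nu=\lambda+\beta$ and
$w=(\nu I+M)^{-1}e_1$. Then $\re\lambda=3\beta/2$ and $|\nu|\le3\beta$.

Let $P_c$ be the controllability Gramian of the pair $(-\beta I-M,e_1)$. It is
positive definite because $M$ is tridiagonal with nonzero off-diagonal entries.
From $(\nu I+M)P_c+P_c(\nu I+M)^{\HH}\succeq e_1e_1^{\HH}$ we obtain
\[
ww^{\HH}\preceq P_c(\nu I+M)^{-\HH}+(\nu I+M)^{-1}P_c .
\]
Taking the trace against $P_c^{-1}$ and using \eqref{eq:psi} gives
$w^{\HH}P_c^{-1}w=O(\ell)$. Hence the minimum-energy input $f$ that steers
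$z'=-(\beta I+M)z+e_1f$ from rest to $z(0)=\sqrt\beta\,w$ has
\[
\|f\|_{L_2}^2=\beta\,w^{\HH}P_c^{-1}w=O(\eta^2).
\]
Integrating $(\|z\|^2)'\le-2|z_1|^2+2|z_1||f|$ shows that
$\|z_1\|_{L_2}\le\|f\|_{L_2}=O(\eta)$.

Now set
\[
\xi=e^{\lambda t},\qquad x=z-\sqrt\beta\,e^{\lambda t}w,\qquad u_2=f/\sqrt\eta .
\]
The second state equation holds, $(\xi(0),x(0))=e_0$, and
$\|u_2\|_{L_2}^2=O(\eta)$. The first state equation holds with
\[
\sqrt{3\beta}\,u_1=\big(\nu+\beta\psi(\nu)\big)\xi-\sqrt\beta\,z_1
 =3\beta\big(1+O(\eta^2)\big)\xi-\sqrt\beta\,z_1 .
\]
Since $\|\xi\|_{L_2}=(3\beta)^{-1/2}$, we get $\|u_1\|_{L_2}\le1+O(\eta)$. This
completes the proof of \eqref{eq:two}.
\end{proof}

\end{document}
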